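# Clustering dynamics on sparse graphs: from degrees to mean shift through vanishing diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Fokker-Planck dynamics with which Craig, García Trillos and Slepčev interpolate between spectral clustering and mean shift. With the vertex degree as density estimator, we prove their formal continuum limit on graphs so sparse that the gradient of the estimator is dominated by noise. For $n$ samples from a manifold of dimension $m\ge3$, bandwidth $\varepsilon$ and diffusion strength $1-\beta$, the limit holds as soon as $(1-\beta+\varepsilon)^2n\varepsilon^m\gg\log n$. For $m=2$ we need two more logarithms. Pure mean shift is consistent if and only if $n\varepsilon^{m+2}\gg\log n$. Thus a vanishing amount of diffusion lowers the number of neighbors needed to recover the basins of the modes from a power of $n$ to the connectivity scale. In dimension one the formal limit can be false: on the circle the dynamics freeze below the bandwidth $n^{-2/3}$.

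## 1. Introduction

In this work we show that a small amount of diffusion makes mean shift consistent on data graphs where it would otherwise fail. The dynamics in question were proposed in [9] as a bridge between mode seeking and spectral clustering. They combine a Markov chain that climbs a density estimator with a random walk that is asymptotically blind to the density. In [9] the large sample limit is identified formally, and rigorous convergence is left open. The experiments there indicate that a little diffusion carries the dynamics past spurious maxima of the estimator. We prove the limit and give this observation a quantitative form.

Spurious maxima appear when the generator of the chain stops converging pointwise, so the interesting regime is out of reach of Taylor expansion. It is also out of reach of the variational methods used for graph Laplacians, because the chain is not reversible. We first recall the dynamics and then state the results.

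### 1.1. Mean shift and diffusion on proximity graphs

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected $m$-dimensional manifold without boundary. Let $\mathcal X$ consist of $n$ i.i.d. samples from $\bar\mu=\rho\,\mathrm{vol}$, where $\rho$ is smooth and positive. Let $\eta\ge0$ be non-increasing and supported in $[0,1]$, with $z\mapsto\eta(|z|)$ smooth and of integral one on $\mathbb R^m$. Set
$$w(x,y)=\varepsilon^{-m}\eta(|x-y|/\varepsilon),\qquad \sigma=\frac1{2m}\int_{\mathbb R^m}|z|^2\eta(|z|)\,dz .$$
As suggested in [9] for the case where only the graph is available, we estimate the density by the degree:
$$\hat\rho(x)=\frac1n\sum_{y\ne x}w(x,y),\qquad Z(x)=\frac1n\sum_{y\neq x}\frac{w(x,y)}{\hat\rho(y)} .$$
The mean shift and diffusion rate matrices have off-diagonal entries
$$Q^{ms}(x,y)=\frac{w(x,y)}{\sigma n\varepsilon^2}\Big(\frac1{\hat\rho(x)}-\frac1{\hat\rho(y)}\Big)_+,\qquad Q^{rw}_1(x,y)=\frac{w(x,y)}{\sigma n\varepsilon^2Z(x)\hat\rho(y)},$$
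and their rows sum to zero. For $\beta\in[0,1]$ the interpolation is
$$Q=\beta Q^{ms}+(1-\beta)Q^{rw}_1 .$$
The algorithm of [9] applies $k$-means to the rows of $e^{TQ}$. With our normalization the formal limit of $Q$ is
$$\mathcal L_\beta f=(1-\beta)\Delta f+\beta\,\nabla\log\rho\cdot\nabla f .$$
Its forward equation is the Fokker-Planck equation $\partial_tf_t=(1-\beta)\Delta f_t-\beta\,\mathrm{div}(f_t\nabla\log\rho)$.

Throughout, $\varepsilon=\varepsilon_n\to0$ and $\beta=\beta_n\to\beta_*$. We write $a_n\gg b_n$ when $a_n/b_n\to\infty$.

**Definition 1.1.** The dynamics are *consistent* if, almost surely, for all $f\in C(\mathcal M)$ and $T>0$,
$$\sup_{t\le T}\ \max_{x\in\mathcal X}\ \big|e^{tQ}f(x)-e^{t\mathcal L_{\beta_*}}f(x)\big|\to0 .$$

### 1.2. Continuum limits and some implications for clustering

Let $p_m=1$ for $m\ge3$ and $p_2=3$.

**Theorem 1.2.** *Let $m\ge2$ and suppose that*
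$$(1-\beta+\varepsilon)^2\,n\varepsilon^m\gg(\log n)^{p_m}. \tag{1.1}$$
*Then the dynamics are consistent. If moreover $\beta_*<1$ and $\varepsilon^2\log n\to0$, then almost surely, for all $T>0$,*
$$\max_{x\in\mathcal X}\ \frac1n\sum_{y\in\mathcal X}\big|n\,e^{TQ}(x,y)-P_T(x,y)\big|^2\to0, \tag{1.2}$$
*where $P_T$ is the kernel of $e^{T\mathcal L_{\beta_*}}$ with respect to $\bar\mu$.*

The norm in (1.2) is the one in which the algorithm runs $k$-means. Hence the rescaled $k$-means energies of the graph and continuum embeddings differ by $o(1)$, uniformly over all partitions of $\mathcal X$.

**Theorem 1.3.** *Let $m\geq1$, $\beta\equiv1$ and $n\varepsilon^m\gg\log n$, and let $\rho$ be non-constant. The dynamics are consistent if and only if $n\varepsilon^{m+2}\gg\log n$.*

Pure mean shift therefore needs more than $n^{2/(m+2)}$ neighbors per vertex. With vanishing diffusion, the same limit is reached with any number of neighbors much larger than $(\log n)^{p_m}$.

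**Corollary 1.4.** *Let $m\ge2$, $n\varepsilon^m\gg(\log n)^{p_m}$ and $1-\beta=\big((\log n)^{p_m}/(n\varepsilon^m)\big)^{1/4}$. Let $\rho$ be a Morse function, and let $x^\infty$ be the endpoint of the gradient ascent line from $x$, which is a mode for almost every $x$. Then almost surely*
$$\lim_{T\to\infty}\lim_{n\to\infty}\frac1n\sum_{x,y\in\mathcal X}e^{TQ}(x,y)\,|y-x^\infty|=0 .$$

*Proof.* Condition (1.1) holds and $\beta_*=1$. By Theorem 1.2 and the law of large numbers, the inner limit is $\int|x(T)-x^\infty|\,d\bar\mu$, where $x(\cdot)$ is the flow of $\nabla\log\rho$. Now use dominated convergence. ∎

The restriction $m\ge2$ cannot be removed.

**Theorem 1.5.** *Let $\mathcal M$ be a round circle of length one and $\rho\equiv1$. Fix $\beta\in(0,1)$ and let $\varepsilon=n^{-\gamma}$.*

*(a) If $0<\gamma<2/3$, the dynamics are consistent.*

*(b) If $2/3<\gamma<1$, let $\delta=(3\gamma-2)/4$. There are $c,C>0$ such that, almost surely, the probability that the chain travels a distance $Cn^{-\delta}$ from its starting vertex before time $\exp(cn^\delta)$ tends to zero, uniformly in that vertex.*

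*Remark 1.6.* For $m\ge3$, condition (1.1) is optimal at both ends of the interpolation. For $\beta=1$ this is Theorem 1.3. For fixed $\beta<1$ the order $\log n$ cannot be lowered, since the graph has isolated vertices when $n\varepsilon^m\le c\log n$ [16]. We do not claim that (1.1) is necessary at intermediate rates $\beta\to1$, or that $p_2=3$ is optimal.

*Remark 1.7.* For reversible graph Laplacians, spectral convergence is known at and below the connectivity scale [13, 3]. The continuum limits of non-reversible walks in [15, 21] rest on pointwise consistency and require polynomially many neighbors. Consistency of mean shift [2] requires a consistent gradient estimator. The closest result on climbing the degree is [1], which needs $n\varepsilon^{m+2}\gg\log n$ even for weak consistency. Limits of upwind dynamics are proved in [11, 10] for regular potentials, with the large sample limit and the local limit taken separately.

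*Remark 1.8.* Our chain is a random walk in a non-reversible random environment. For stationary isotropic environments with fixed small disorder in dimension at least three, diffusive behavior was proved by renormalization in [6, 19]. Our environment is not stationary, our diffusion may vanish, and we allow $m=2$. On the other hand, our disorder tends to zero, which permits a different and shorter argument. We borrow the reduction to divergence form by an invariant density and a stream matrix from periodic homogenization [4]. The use of a dual problem to obtain concentration comes from stochastic homogenization [14]. The mechanism behind Theorem 1.5(b) is Sinai's localization [18]; see [5] for walks with bounded jumps.

### 1.3. Outline

In section 2 we collect deterministic estimates. In section 3 we treat the range where pointwise consistency holds and prove Theorem 1.3. Section 4 contains the main step: in a homogeneous medium the invariant density is almost constant and its flux has a small stream matrix. In section 5 we transfer this to $\mathcal M$ and prove Theorem 1.2. Section 6 is devoted to dimension one.

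## 2. Discrete calculus on proximity graphs

We write
$$\nu=1-\beta,\qquad N=n\varepsilon^m,\qquad \mu=\frac1n\sum_{x\in\mathcal X}\delta_x,\qquad \bar\nabla u(x,y)=u(y)-u(x),$$
and always assume $N\gg\log n$. A probability is *negligible* if it is $O(n^{-K})$ for every $K$. An event is *overwhelming* if its complement has negligible probability.

We replace $\mathcal X$ by a Poisson process of intensity $n\bar\mu$, keeping $n$ in all formulas. This process has exactly $n$ points with probability of order $n^{-1/2}$. By Borel-Cantelli, each of its overwhelming properties holds for the i.i.d. sample almost surely for large $n$.

The estimates below apply both to $\mathcal M$ and to the torus $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, where $\bar\mu$ is Lebesgue measure. Double integrals are with respect to $\mu\otimes\mu$. Integrals with no measure indicated are with respect to volume.

### 2.1. Regular samples

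Partition the space into cells $A$ of volume comparable to $\varepsilon^m$ and diameter at most a small multiple of $\varepsilon$. Put
$$\|\varphi\|_*=\sum_{j=0}^m\varepsilon^j\|\nabla^j\varphi\|_\infty,\qquad D_A=\sup_{\|\varphi\|_*\le1}\varepsilon^{-m}\Big|\int_A\varphi\,d(\mu-\bar\mu)\Big| .$$
We use Bernstein's inequality in Hilbert space [17]. A sum of independent centered vectors, each of norm at most $b$ and with total second moment $v$, has norm above $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$. In coordinates rescaled by $\varepsilon$, Dirac masses are bounded vectors in $H^{-m}(\mathbb R^m)$. Passing to the Poisson limit gives
$$\mathbb P(D_A>t)\le2e^{-cNt^2},\qquad 0<t\le1. \tag{2.1}$$
Fix $\tau\to0$ with $N\tau^2\gg\log n$. We call the sample *regular* if $D_A\le\tau$ for all $A$. This event is overwhelming. For a regular sample $\mu(A)\asymp\varepsilon^m$, and
$$\Big|\int\varphi\,d(\mu-\bar\mu)\Big|\le C\tau\varepsilon^m\|\varphi\|_* \tag{2.2}$$
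whenever $\varphi$ is supported in a ball of radius $O(\varepsilon)$. In the rest of this section the sample is regular.

### 2.2. Local norms

For $u:\mathcal X\to\mathbb C$ and any point $z$ define
$$\langle u\rangle(z)=\Big(\varepsilon^{-m}\int_{B(z,R\varepsilon)}|u|^2d\mu\Big)^{1/2},\qquad [u](z)=\varepsilon^{-1}\min_{a\in\mathbb C}\langle u-a\rangle(z).$$
The constant $R$ may be enlarged from the left side of an estimate to the right side, finitely many times in all. This is harmless. Indeed, if $\log\varphi$ is $\varepsilon^{-1}$-Lipschitz, then for each fixed $R\geq2$
$$\int\varphi^2\langle u\rangle^2\asymp\int\varphi^2|u|^2d\mu,\qquad \int\varphi^2[u]^2\asymp\varepsilon^{-2}\iint\varphi(x)^2\,w\,|\bar\nabla u|^2 . \tag{2.3}$$
The second equivalence follows by joining cells at distance $O(\varepsilon)$ through boundedly many adjacent cells, between which $w\ge c\varepsilon^{-m}$.

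In the spirit of [7] we interpolate by $Iu(z)=\int w(z,\cdot)\,u\,d\mu\big/\int w(z,\cdot)\,d\mu$. This operator is local and preserves constants, so
$$|Iu|\le C\langle u\rangle,\qquad \varepsilon^{j-1}|\nabla^jIu|\le C_j[u]\quad(j\ge1),\qquad \langle u-Iu(z)\rangle(z)+\langle u-Iu\rangle(z)\le C\varepsilon[u](z). \tag{2.4}$$

A *kernel* is a function $k(x,y)$ that vanishes for $|x-y|>C\varepsilon$. We set $\|k\|=\varepsilon^m\sup|k|$ and denote the symmetric and antisymmetric parts by $k^{\rm sym}$ and $k^{\rm asym}$. For antisymmetric $\phi$,
$$\iint k\,\phi\,v(x)=-\frac12\iint k^{\rm sym}\phi\,\bar\nabla v+\iint k^{\rm asym}\phi\,v(x). \tag{2.5}$$
The Cauchy-Schwarz inequality on balls of radius $R\varepsilon$ gives
$$\Big|\iint k\,\bar\nabla u\,\bar\nabla v\Big|\le C\varepsilon^2\|k\|\int[u][v],\qquad \Big|\iint k\,u(x)\bar\nabla v\Big|\le C\varepsilon\|k\|\int\langle u\rangle[v]. \tag{2.6}$$

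### 2.3. Fluxes and stream matrices

On $\mathbb T^m$ we turn an antisymmetric kernel $J$ into a vector field by spreading it along segments, much as in [10]. With $\psi(z)=\varepsilon^{-m}\eta(|z|/\varepsilon)$, let
$$\Phi_{xy}(z)=(y-x)\int_0^1\psi\big(z-x-t(y-x)\big)\,dt,$$
$$\mathbf J(z)=\varepsilon^{-2}\iint J\,\Phi_{xy}(z),\qquad \mathrm{div}_\mu J(x)=\varepsilon^{-2}\int J(x,y)\,d\mu(y).$$
Then $|\mathbf J|\le C\|J\|/\varepsilon$ and $\mathrm{div}\,\mathbf J=2\psi*\big((\mathrm{div}_\mu J)\mu\big)$. For a vector field $K$ put $\phi_K(x,y)=\int\Phi_{xy}\cdot K$, which is antisymmetric.

**Lemma 2.1.** *Suppose that $\mathbf J_i=\sum_j\partial_jH_{ij}+E_i$ for a smooth antisymmetric matrix field $H$, and that*
$$\|J\|+|H|\le\kappa,\qquad \varepsilon|\mathrm{div}_\mu J|+|E|\le\kappa' .$$
*Then, for smooth $K$ and all $u,v$,*
$$\varepsilon^{-2}\Big|\iint J\,\phi_K\,v(x)\Big|\le C\int|K|\big(\kappa[v]+\kappa'\langle v\rangle\big)+C\kappa\int|\mathrm{curl}\,K|\,\langle v\rangle, \tag{2.7}$$
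$$\varepsilon^{-2}\Big|\iint J\,\bar\nabla u\,v(x)\Big|\le C\int[u]\big(\kappa[v]+\kappa'\langle v\rangle\big). \tag{2.8}$$
*The hypotheses are needed only within distance $C\varepsilon$ of the support of $v$.*

*Proof.* The expression in (2.7) is $\int K(z)\cdot\varepsilon^{-2}\iint J\,\Phi_{xy}(z)\,v(x)\,dz$. By (2.4), replacing $v(x)$ by $Iv(z)$ costs $C\kappa\int|K|[v]$. What remains is
$$\int\mathbf J\cdot K\,Iv=\int E\cdot K\,Iv-\sum_{i,j}\int H_{ij}\big(K_i\,\partial_jIv+Iv\,\partial_jK_i\big).$$
Only the curl of $K$ contributes to the last term, and (2.7) follows.

The choice $K=\nabla Iu$ gives (2.8) with $\psi*Iu$ in place of $u$ on the left. The remainder $r=u-\psi*Iu$ satisfies $\langle r\rangle\le C\varepsilon[u]$. By antisymmetry,
$$\iint J\,\bar\nabla r\,v(x)=-\iint J\,r(x)\bar\nabla v-2\varepsilon^2\int r\,v\,\mathrm{div}_\mu J\,d\mu .$$
We conclude with (2.6) and the bound on $\mathrm{div}_\mu J$. ∎

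## 3. Continuum limit of mean shift without diffusion

We extend the degrees to all $x\in\mathcal M$ by
$$\hat\rho(x)=\int w(x,y)\,d\mu(y)-\frac{\eta(0)}N,\qquad Z(x)=\int\frac{w(x,y)}{\hat\rho(y)}\,d\mu(y)-\frac{\eta(0)}{N\hat\rho(x)} . \tag{3.1}$$
Then $Qu(x)=(\sigma\varepsilon^2)^{-1}\int q(x,y)\,\bar\nabla u(x,y)\,d\mu(y)$, where
$$q(x,y)=w(x,y)\Big[\frac{\nu}{Z(x)\hat\rho(y)}+\beta\Big(\frac1{\hat\rho(x)}-\frac1{\hat\rho(y)}\Big)_+\Big]. \tag{3.2}$$
For smooth $f,g$ we have the standard uniform expansions [8]
$$\int w(x,\cdot)\,g=g(x)+O(\varepsilon^2),\qquad \frac1{\sigma\varepsilon^2}\int w(x,\cdot)\,g\,\big(f-f(x)\big)=(g\Delta f+2\nabla g\cdot\nabla f)(x)+o(1). \tag{3.3}$$
Hence regular samples satisfy $\hat\rho=\rho+O(\tau+\varepsilon^2)$ and $Z=1+O(\tau+\varepsilon^2)$.

Smooth functions form a core for $\mathcal L_{\beta_*}$. By the Trotter-Kurtz theorem [12, Theorem 1.6.1], consistency follows if for each smooth $f$ there are $f_n:\mathcal X\to\mathbb R$ with
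$$\max_{\mathcal X}|f_n-f|+\max_{\mathcal X}|Qf_n-\mathcal L_\beta f|\to0 . \tag{3.4}$$

**Proposition 3.1.** *If $\varepsilon^2N\gg\log n$, then (3.4) holds with $f_n=f$, for any $\beta$.*

*Proof.* We can take $\tau=o(\varepsilon)$. Then (2.2) and (3.3) give $Q^{rw}_1f=\Delta f+o(1)$. On edges,
$$1/\hat\rho(x)-1/\hat\rho(y)=\rho(x)^{-2}\nabla\rho(x)\cdot(y-x)+o(\varepsilon).$$
By mollification, (2.2) holds with error $o(\varepsilon^m)$ for bounded $C/\varepsilon$-Lipschitz functions. Since $\int\eta(|z|)(a\cdot z)_+(b\cdot z)\,dz=\sigma\,a\cdot b$, we get $Q^{ms}f=\nabla\log\rho\cdot\nabla f+o(1)$. ∎

*Remark 3.2.* If $Q^{ms}$ is built from $\rho$ itself, or from an estimator converging in $C^1$, this computation gives its limit already for $N\gg\log n$. The difficulty comes from the noise in the estimator.

*Proof of Theorem 1.3.* Sufficiency is Proposition 3.1. Suppose that $\varepsilon^2N\le C_0\log n$ along a subsequence, so that $\varepsilon^{-m}\ge n^{1/4}$ there for large $n$. For every small $\kappa>0$ there is a ball $B\subset\mathcal M$ on which $\kappa/2\le|\nabla\rho|\le\kappa$. Choose at least $c\varepsilon^{-m}$ points $z$ in its middle half, at mutual distance at least $20\varepsilon$. Let $\Omega_z$ be the event that some vertex within $2\varepsilon$ of $z$ has no neighbor of larger degree. These events are independent.

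Tilt the intensity to $n\big(\rho+h\,\eta(|\cdot-z|/\varepsilon)\big)$, with $h=C_1(\kappa\varepsilon+N^{-1/2})$. This raises the mean of $\hat\rho$ by at least $ch$ on $B(z,c\varepsilon)$ and does not change it outside $B(z,2\varepsilon)$. Apply (2.1) to the tilted process. With probability at least $1/2$, the fluctuations of $\hat\rho$ on $B(z,4\varepsilon)$ are at most $CN^{-1/2}$ and $B(z,c\varepsilon)$ contains a vertex. For large $C_1$, the vertex of largest degree in $B(z,4\varepsilon)$ then lies in $B(z,2\varepsilon)$, so $\Omega_z$ occurs.

The likelihood ratio has second moment at most $e^{CNh^2}$. By Cauchy-Schwarz, $\mathbb P(\Omega_z)\ge c\,n^{-C\kappa^2}$ under the original law, with $C$ independent of $\kappa$. For small $\kappa$ it is therefore overwhelming that $B$ contains $n^{1/5}$ absorbing vertices. This contradicts consistency, because $e^{\mathcal L_1}\rho-\rho$ is bounded below by a positive constant on $B$. ∎

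## 4. Invariant densities in a homogeneous medium

In this section $m\ge2$, the sample $\omega$ is a Poisson process of intensity $n$ on $\mathbb T^m$, and the cells are equal cubes with centers $z_A$. We assume $\nu^2N\gg(\log n)^{p_m}$. We can then choose $\tau$ so that
$$s:=\tau/\nu\to0,\qquad\text{and}\qquad s\log n\to0\ \text{ if }m=2 .$$
For $x\in A$ we measure the local disorder by
$$\xi(x)=\xi_A=\nu^{-1}\Big(N^{-1/2}+\sum_{|z_{A'}-z_A|\le R\varepsilon}D_{A'}\Big).$$
Regular samples satisfy $\xi\le Cs$.

We consider complex kernels $k=\theta+e$, defined at all pairs of points of the torus, with the following properties.

**(K1)** The kernel $\theta$ is a deterministic even function of $y-x$, with $\varepsilon^m\|\theta(x,\cdot)\|_*\le C$. It satisfies $\|\theta-\theta_0\|\le c_0$ for a nonnegative kernel $\theta_0$ of the same kind, which has integral one and is at least $c\varepsilon^{-m}$ for $|x-y|\le c\varepsilon$. The constant $c_0$ is so small that $\Theta=\int\theta(x,\cdot)$ has real part at least $1/2$, and that (2.3) holds with $\mathrm{Re}\,\theta$ in place of $w$.

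**(K2)** The kernel $e=e_\omega$ is equivariant under translations and under $x\mapsto-x$. The value $e(x,y)$ depends only on $\omega\cap B(x,C\varepsilon)$. For regular samples, $|e(x,y)|\le C\varepsilon^{-m}\xi(x)$.

Let $Lu(x)=\varepsilon^{-2}\int k\,\bar\nabla u\,d\mu(y)$. When $1-L$ is invertible on functions on $\omega$, we define an approximate invariant density $\pi$ and its flux $J$ by
$$\int\pi\,(1-L)u\,d\mu=\int u\,d\mu\ \text{ for all }u,\qquad J=\big(\pi(x)k(x,y)\big)^{\rm asym}. \tag{4.1}$$
Equivalently, $2\,\mathrm{div}_\mu J=1-\pi$. In particular $\int(\pi-1)\,d\mu=0$. Let $\Gamma$ be the Green function of the torus, with $\Delta\Gamma=\delta_0-1$. Then $\mathbf J_i=\sum_j\partial_jH_{ij}+E_i$, where
$$H_{ij}=\partial_j\Gamma*\mathbf J_i-\partial_i\Gamma*\mathbf J_j,\qquad E=\int\mathbf J+\nabla\Gamma*\mathrm{div}\,\mathbf J .$$

**Proposition 4.1.** *There is $\kappa_n\to0$ such that the following holds with overwhelming probability, for $k$ and for every kernel within distance $n^{-10}$ of $k$ in $\|\cdot\|$. The operator $1-L$ is invertible and*
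$$\|\pi-1\|_\infty+\|J\|+\|H\|_\infty+\|E\|_\infty\le\kappa_n .$$
*Both $\kappa_n$ and the probability bound are uniform over kernels satisfying (K1) and (K2) with given constants.*

The proof is a continuity argument. If these quantities are small, then $L$ obeys an energy estimate. The energy estimate makes them concentrate, and symmetry forces them to concentrate at zero.

*Proof.* Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $\mathbf e_i$ the coordinate vectors, put
$$K_z^{ij}(x)=\chi(|x-z|/\varepsilon)\,(\partial_j\Gamma\,\mathbf e_i-\partial_i\Gamma\,\mathbf e_j)(z-x).$$
Our *observables* $F$ are the quantities
$$\int\theta(\cdot,z)(\pi-1)\,d\mu,\qquad \int\mathbf J\cdot K^{ij}_z,\qquad \int\mathbf J\cdot\mathbf e_i\qquad(z\in\mathbb T^m). \tag{4.2}$$
Let $S$ be the supremum of their moduli, with $S=\infty$ if $1-L$ is not invertible. Fix a small $a>0$. We call $\omega$ *good* if it is regular and $S\le a$.

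**Step 1. Good samples are coercive.** At a vertex $y$, equation (4.1) reads
$$\varepsilon^2(\pi(y)-1)+\pi(y)\int k(y,x)\,d\mu(x)=\int\pi(x)k(x,y)\,d\mu(x).$$
Thus $(\varepsilon^2+\Theta)(\pi(y)-1)$ equals the first observable at $z=y$, up to $O(s)(1+\|\pi\|_\infty)$. This bounds $\pi-1$, and hence $J$ and $E$. Moreover, $H_{ij}(z)$ differs from the second observable by at most $C\varepsilon\|\mathbf J\|_\infty$. Good samples therefore satisfy
$$\|\pi-1\|_\infty+\|J\|+\|H\|_\infty+\|E\|_\infty\le C(S+s). \tag{4.3}$$
By (2.5), (2.6) and (2.8),
$$\int\pi v(1-L)u\,d\mu=\int uv\,d\mu+\frac1{2\varepsilon^2}\iint\theta\,\bar\nabla u\,\bar\nabla v+O(a+s)\int\big([u]+\langle u\rangle\big)\big([v]+\langle v\rangle\big). \tag{4.4}$$
For small $a$, the choice $v=\bar u$ shows that $(1-L)^{-1}$ has norm at most $C$ on $L^2(\mu)$.

Note that $\varepsilon^{-2}\le n$ and $\|u\|_\infty\le\sqrt n\|u\|_{L^2(\mu)}$. A Neumann series then gives a *stability property*: on a good sample, changing $k$ by at most $n^{-10}$ preserves invertibility and changes $\pi,J,H,E,S$ by $O(n^{-7})$.

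**Step 2. The dual problem.** Each observable has the form
$$F=\int(\pi h-h_0)\,d\mu,\qquad h(x)=h_0(x)+\varepsilon^{-2}\int k(x,y)\,\phi_K(x,y)\,d\mu(y).$$
Here $(h_0,K)$ is $(\theta(\cdot,z),0)$, $(0,K_z^{ij})$ or $(0,\mathbf e_i)$, and in the last case we take $z=0$. With $\ell(x)=\varepsilon+|x-z|$ we have
$$\varepsilon|h_0|+|K|\le C\ell^{1-m},\qquad |h_0|+|\mathrm{curl}\,K|\le C\Upsilon .$$
For $m\ge3$ we take $\Upsilon=\ell^{-m}$. For $m=2$ we can take $\Upsilon=1+\varepsilon^{-2}\mathbf 1_{\ell\le C\varepsilon}$, because away from $z$ the curl of $K_z^{12}$ is $\pm\Delta\Gamma$. By (2.5) and (2.7),
$$\Big|\int\pi vh\,d\mu\Big|\le C\int\ell^{1-m}\big([v]+\langle v\rangle\big)+C\int\Upsilon\langle v\rangle. \tag{4.5}$$
For a good sample, set
$$g=(1-L)^{-1}h,\qquad W=[g]+\langle g\rangle+\ell^{1-m},\qquad \varphi=(\ell/\varepsilon)^{\gamma_0},$$
where $\gamma_0\in(0,1/4)$ is a small constant. We claim that
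$$\int\varphi^2W^2\le C\varepsilon^{2-m}\quad(m\ge3),\qquad \int W^2\le C\log n\quad(m=2). \tag{4.6}$$

Let $m\ge3$ and $\mathcal N=\int\varphi^2([g]^2+\langle g\rangle^2)$. Apply Hardy's inequality to $\varphi Ig$ and absorb the term coming from $|\nabla\varphi|\le\gamma_0\varphi/\ell$. Since $\langle g\rangle\le C|Ig|+C\varepsilon[g]$, this gives $\int\varphi^2\ell^{-2}\langle g\rangle^2\le C\mathcal N$. Now take $u=g$ and $v=\varphi^2\bar g$, so that
$$\bar\nabla v=\varphi(x)^2\,\bar\nabla\bar g+O\big(\gamma_0\varepsilon\,\varphi(x)^2|g(y)|/\ell(x)\big).$$
The real part of (4.4) is at least $\big(c-C(\gamma_0+a+s)\big)\mathcal N$. The right side of (4.5) is at most $C\|\varphi\ell^{1-m}\|_2\,\mathcal N^{1/2}$. Since $\|\varphi\ell^{1-m}\|_2^2\le C\varepsilon^{2-m}$, the claim follows.

For $m=2$ take $v=\bar g$. The claim follows in the same way from $\langle g\rangle\le C|Ig|+C\varepsilon[g]$ and
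$$\|\ell^{-1}\|_2+\|\Upsilon\|_{H^{-1}}+\varepsilon\|\Upsilon\|_2\le C\sqrt{\log n}.$$

**Step 3. Comparing two good samples.** Let $\omega$ and $\omega'$ be good, and let $\mathcal D$ be the set of cells in which they differ. Primes refer to $\omega'$. We claim that
$$|F'-F|\le C\sum_{A\in\mathcal D}(\xi_A+\xi'_A)\,\alpha_A,\qquad \alpha_A=\varepsilon^{m-1}W(z_A). \tag{4.7}$$
Notice that the weights $\alpha_A$ depend only on $\omega$.

Extend $g$ to the torus by imposing $(1-L)g=h$ at every point. With $g_A=Ig(z_A)$, this means
$$\Big(\varepsilon^2+\int k(x,y)\,d\mu(y)\Big)(g(x)-g_A)=\varepsilon^2(h_0(x)-g_A)+\int k(x,y)\big(\phi_K(x,y)+g(y)-g_A\big)\,d\mu(y).$$
Write $W_A=W(z_A)$. Replace the integral on the left by $\Theta$, and $k$ on the right by $\theta$. We find that, within distance $C\varepsilon$ of $A$,
$$g=g_A+g^\sharp+O(\xi_A\varepsilon W_A),\qquad \|g^\sharp\|_*\le C\varepsilon W_A, \tag{4.8}$$
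where the norm is taken on this neighborhood.

Using (4.1) for both samples, with test function $g$, we obtain the exact identity
$$F'-F=\int(g-h_0)\,d(\mu'-\mu)+\int\pi'r\,d\mu',$$
where
$$r(x)=\varepsilon^{-2}\Big(\int k'\,\Psi\,d\mu'(y)-\int k\,\Psi\,d\mu(y)\Big),\qquad \Psi=\phi_K+\bar\nabla g .$$
By (K2), $r(x)=0$ unless $x$ is within $C\varepsilon$ of some $A\in\mathcal D$. For such $x$, (4.8) shows that $\Psi(x,\cdot)$ is within $O(\xi_A\varepsilon W_A)$ of a function $\Psi^\sharp$ with $\|\Psi^\sharp\|_*\le C\varepsilon W_A$. By (K2) and the definition of $\xi$, both integrals in $r$ equal
$$\int\theta(x,\cdot)\Psi^\sharp+O\big((\xi_A+\xi_A')\varepsilon W_A\big).$$
Hence $|r|\le C(\xi_A+\xi_A')W_A/\varepsilon$, on a set of $\mu'$-measure $O(\varepsilon^m)$. Also $|\pi'|\le2$.

In the first term of the identity only the cells of $\mathcal D$ contribute. Near such a cell $\|g_A+g^\sharp-h_0\|_*\le CW_A/\varepsilon$, so it contributes at most $C(\xi_A+\xi'_A)\alpha_A$. This proves (4.7).

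**Step 4. Concentration.** We show that for each observable there is an overwhelming event $\Omega$ of regular samples such that, for good $\omega,\omega'\in\Omega$,
$$|F'-F|\le Cs+\sum_{A\in\mathcal D}\tilde\alpha_A(\omega),\qquad \sum_A\tilde\alpha_A^2=o(1/\log n). \tag{4.9}$$
For $m=2$ take $\tilde\alpha_A=Cs\,\alpha_A$. By (4.6) the sum of squares is at most $Cs^2\log n$, as required.

For $m\ge3$ write $\varphi_A=\varphi(z_A)$. By (4.6), $\sum\varphi_A^2\alpha_A^2\le C$. Set
$$\varsigma=(\nu^2N)^{-1/2},\qquad Y_A=\big(\min(\xi_A,1)/\varsigma-\varphi_A\big)_+ .$$
By (2.1), $\mathbb E e^{cY_A^2}\le1+Ce^{-c\varphi_A^2}$, and $\sum_Ae^{-c\varphi_A^2}\le C$. The $Y_A$ split into boundedly many independent families, so Hölder's inequality gives $\mathbb E\exp(c\sum Y_A^2)\le C$ with a smaller $c$. It is therefore overwhelming that $\sum Y_A^2\le N\tau^2=(s/\varsigma)^2$. Insert $\xi_A\le\varsigma(\varphi_A+Y_A)$ and its primed version in (4.7). By Cauchy-Schwarz the terms containing $Y_A$ and $Y_A'$ sum to at most $Cs$. We get (4.9) with $\tilde\alpha_A=C\varsigma\varphi_A\alpha_A$.

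The event $G=\{S\le a\}$ is invariant under translations and under $x\mapsto-x$. The first two observables in (4.2) have integral zero in $z$, and the third changes sign under reflection. Therefore $\mathbb E[F\mathbf 1_G]=0$.

Suppose that $\mathbb P(G)\ge1/2$, and let $f$ be one of $\pm\mathrm{Re}\,F$, $\pm\mathrm{Im}\,F$. Since $|f|\le a$ on $G$, the set
$$\mathcal A=G\cap\Omega\cap\{f\le a/20\}$$
has probability at least $1/50$ for large $n$. The cells are independent, so Talagrand's convex distance inequality [20] applies. It states that
$$\mathbb P(\mathcal A)\,\mathbb P\big(d_T(\cdot,\mathcal A)\ge t\big)\le e^{-t^2/4},\qquad d_T(\omega,\mathcal A)=\sup_{\|\alpha\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{A\in\mathcal D}|\alpha_A| .$$
By (4.9), $d_T(\cdot,\mathcal A)\gg\sqrt{\log n}$ on $G\cap\Omega\cap\{f\ge a/10\}$. This set thus has negligible probability. On good samples the observables are $O(n)$-Lipschitz in $z$. A union bound over a net of mesh $n^{-2}$ yields
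$$\mathbb P(S\le a)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(a/2<S\le a)\text{ is negligible}, \tag{4.10}$$
uniformly in the kernel.

**Step 5. Switching on the disorder.** The kernels $k_j=\theta+jn^{-10}e$, $0\le j\le n^{10}$, satisfy (K1) and (K2) uniformly. Let $S_j$ be the corresponding suprema. For regular samples $k_0$ is symmetric and coercive, so $\pi=1$ and $S_0=0$. By the stability property, a regular sample with $S_j\le a/2$ has $S_{j+1}\le a$.

By induction and (4.10), the probability of being regular with $S_j\le a/2$ drops by a uniformly negligible amount at each step. Hence $S\le a/2$ is overwhelming for $k$. Since $a$ can be arbitrarily small, a diagonal argument, (4.3) and the stability property finish the proof. ∎

## 5. Continuum limits of Fokker-Planck equations on sparse graphs

We now prove Theorem 1.2. Let $\Lambda_n\to\infty$ be the ratio of the two sides of (1.1). Along the indices with $\nu\le\Lambda_n^{1/4}\varepsilon$ we have $\varepsilon^2N\gg\log n$, and Proposition 3.1 gives consistency. We may therefore assume
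$$\nu\gg\varepsilon,\qquad \nu^2N\gg(\log n)^{p_m}. \tag{5.1}$$
These conditions also hold whenever $\beta_*<1$. We choose $\tau$ as in section 4.

### 5.1. Removing the noise from the weak form

Define noise-free kernels
$$\mathsf a=\frac w2\Big(\frac1{\rho(x)}+\frac1{\rho(y)}\Big),\qquad \mathsf b=\frac w2\Big(\frac1{\rho(x)}-\frac1{\rho(y)}\Big),\qquad \bar q=\nu\mathsf a+(\beta-\nu)\mathsf b,$$
and let $\bar Qu(x)=(\sigma\varepsilon^2)^{-1}\int\bar q\,\bar\nabla u\,d\mu(y)$.

**Proposition 5.1.** *Assume (5.1). With overwhelming probability there is $\pi:\mathcal X\to\mathbb R$ with $\|\pi-1\|_\infty=o(1)$ such that, for all $u,v$,*
$$\Big|\int\pi\,v\,Qu\,d\mu-\int v\,\bar Qu\,d\mu\Big|\le o(1)\int[u]\big(\nu[v]+\langle v\rangle\big). \tag{5.2}$$

We freeze the coefficients and glue the densities given by Proposition 4.1. An error of order $\varepsilon$ in a kernel creates a drift of order one, so neighboring densities must agree up to $o(\varepsilon)$. This is the reason for allowing complex kernels.

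*Proof.* **Step 1. Charts.** It suffices to treat $v$ supported in a compact subset of one chart. Indeed, given a fixed partition of unity $\{\chi_i\}$ and local densities $\pi_i$, we take $\pi=\sum\chi_i\pi_i$ and apply the local estimates to $\chi_iv$.

Integrating the density along one coordinate gives a chart $\mathsf T:U\to\mathcal M$ that carries Lebesgue measure to $\bar\mu$. We regard $U$ as a small ball in $\mathbb T^m$ and identify its points with their images. We complete the sample outside $U$ to a Poisson process on $\mathbb T^m$.

For $p\in U$ let
$$w^p(x,y)=\varepsilon^{-m}\eta\big(|D\mathsf T(p)(y-x)|/\varepsilon\big),$$
so that $\int w^p(x,\cdot)=\rho(p)$. Define $\hat\rho^p,Z^p,q^p$ on the torus by (3.1) and (3.2) with $w^p$ in place of $w$. Write
$$k^p=q^p/\nu=\theta^p+e^p,\qquad\theta^p=w^p/\rho(p),$$
and put $e^p(x,y)=0$ if a denominator vanishes. For regular samples, $\hat\rho^p(x)-\rho(p)$, $Z^p(x)-1$ and their derivatives in $p$ are $O(\nu\xi(x))$. The positive part is Lipschitz, so
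$$\|\theta^{p'}-\theta^p\|\le C|p'-p|,\qquad |e^p|\le C\varepsilon^{-m}\xi(x),\qquad |e^{p'}-e^p|\le C|p'-p|\,\varepsilon^{-m}\xi(x).$$

**Step 2. Dependence on the frozen point.** Let $p,p'\in\varepsilon\mathbb Z^m\cap U$ with $|p-p'|\le C\varepsilon$. For a large constant $\Lambda$, the kernels
$$k_\zeta=k^p+\zeta\,\frac{k^{p'}-k^p}{\Lambda\varepsilon},\qquad\zeta\in\mathbb C,\ |\zeta|\le1,$$
satisfy (K1) and (K2) uniformly. Apply Proposition 4.1 to all such pairs and to a net of values $\zeta$ of mesh $n^{-11}$. With overwhelming probability its conclusion then holds on the whole disk, for every pair.

The functions $\pi_\zeta-1$ and $H_\zeta$ are holomorphic in $\zeta$ and bounded by $\kappa_n$. Since $k_0=k^p$ and $k_{\Lambda\varepsilon}=k^{p'}$, the Schwarz lemma gives
$$\|\pi^{p'}-\pi^p\|_\infty+\|H^{p'}-H^p\|_\infty=o(\varepsilon). \tag{5.3}$$

**Step 3. The freezing error.** We work within distance $C\varepsilon$ of $p$. There $\varepsilon^{m-1}(w-w^p)(x,\cdot)$ is bounded in $\|\cdot\|_*$. By (2.2) and (3.3), $\hat\rho(x)-\hat\rho^p(x)=\rho(x)-\rho(p)+o(\varepsilon)$. Hence
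$$\frac1{\hat\rho(x)}-\frac1{\hat\rho^p(x)}=\frac1{\rho(x)}-\frac1{\rho(p)}+o(\varepsilon).$$
Changing first the weight and then the degree in (3.1), and using that $w^p$ is even, we get
$$Z(x)-Z^p(x)=\frac{\rho(x)-\rho(p)}{\rho(p)}+\rho(p)\Big(\frac1{\rho(x)}-\frac1{\rho(p)}\Big)+o(\varepsilon)=o(\varepsilon).$$
The antisymmetric part of $q$ contains no positive part:
$$q^{\rm asym}=\frac w2\Big[\frac\nu{Z(x)\hat\rho(y)}-\frac\nu{Z(y)\hat\rho(x)}+\frac\beta{\hat\rho(x)}-\frac\beta{\hat\rho(y)}\Big].$$
The bracket is $o(1)$, so replacing the prefactor $w$ by $w^p$ costs $o(\varepsilon)$. Thus, in the norm $\|\cdot\|$ near $p$,
$$q-q^p=O(\varepsilon),\qquad(q-q^p)^{\rm asym}=(\beta-\nu)\mathsf b+o(\varepsilon). \tag{5.4}$$

**Step 4. Gluing.** Let $\{\chi_p\}$ be a smooth partition of unity indexed by the lattice, with supports of diameter $O(\varepsilon)$ and $|\nabla\chi_p|\le C/\varepsilon$. Put
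$$\pi=\sum_p\chi_p\pi^p,\qquad H=\nu\sum_p\chi_pH^p .$$
By (5.3) and (5.4), near each $p$,
$$\pi(x)q=\nu\,\pi^p(x)k^p+(q-q^p)+o(\varepsilon).$$
Since $\varepsilon=o(\nu)$, the symmetric part of $\pi(x)q-\bar q$ has norm $o(\nu)$. Its antisymmetric part is $J=\nu J^p+o(\varepsilon)$. It follows that
$$\|J\|=o(\nu),\qquad \varepsilon\,\mathrm{div}_\mu J=o(1),\qquad \mathbf J=\nu\sum_p\chi_p\mathbf J^p+o(1).$$
Moreover $|H|=o(\nu)$. Since $\sum\nabla\chi_p=0$, (5.3) gives $\sum H^p\nabla\chi_p=o(1)$. Hence $\mathbf J_i=\sum_j\partial_jH_{ij}+o(1)$. Now (2.5), (2.6) and (2.8), with $\kappa=o(\nu)$ and $\kappa'=o(1)$, prove (5.2). ∎

**Corollary 5.2.** *For regular samples satisfying Proposition 5.1, all $u,v$ and all smooth $f$,*
$$\Big|\int\pi v\,Qu\,d\mu\Big|\le C\int[u]\big(\nu[v]+\langle v\rangle\big), \tag{5.5}$$
$$\mathrm{Re}\int\pi\bar v\,Qv\,d\mu\le-c\nu\int[v]^2+\frac C\nu\int\langle v\rangle^2, \tag{5.6}$$
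$$\Big|\int\pi v\,(Qf-\mathcal L_\beta f)\,d\mu\Big|\le o(1)\int\big(\nu[v]+\langle v\rangle\big). \tag{5.7}$$

*Proof.* The first two bounds follow from (5.2), (2.3), (2.5), (2.6) and $\|\mathsf b\|\le C\varepsilon$.

For the third, (2.2) and (3.3) show that the operator with kernel $\mathsf b$ sends $f$ to $\nabla\log\rho\cdot\nabla f+o(1)$ uniformly. Let $\mathsf A$ be the operator with kernel $\mathsf a$. We have $|\mathsf Af|\le C(1+\tau/\varepsilon)$, so replacing $v$ by $Iv$ in $\int v\,\mathsf Af\,d\mu$ costs $O(\varepsilon+\tau)\int[v]$. By symmetry the result is
$$-\frac1{2\sigma\varepsilon^2}\iint\mathsf a\,\bar\nabla f\,\bar\nabla Iv .$$
By (2.2) and (2.4), replacing both copies of $\mu$ by $\bar\mu$ costs $O(\tau)\int[v]$. By (3.3) we are left with $\int Iv\,(\Delta f+\nabla\log\rho\cdot\nabla f+o(1))\,d\bar\mu$. Returning to $v$ and $\mu$ costs $o(1)\int([v]+\langle v\rangle)$. Adding the two parts with weights $\beta-\nu$ and $\nu$ gives $\mathcal L_\beta f$. ∎

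### 5.2. From weak to uniform convergence

The next lemma is a De Giorgi iteration at the length scale $\nu$, where drift and diffusion balance.

**Lemma 5.3.** *Let $f$ be smooth and let $\Lambda$ be a sufficiently large constant. The solution of $(\Lambda/\nu-Q)u=Qf-\mathcal L_\beta f$ satisfies $\|u\|_\infty=o(\nu)$.*

*Proof.* Write $\|u\|_\infty=M\nu$. After changing the sign of $f$ if necessary, $u(x_0)=M\nu$ at some vertex $x_0$. Put $U=u-M\,\mathrm{dist}(\cdot,x_0)$. Then $U\le0$ outside $B(x_0,\nu)$, and
$$(\Lambda/\nu-Q)U\le G:=Qf-\mathcal L_\beta f+M\,Q\,\mathrm{dist}(\cdot,x_0).$$
By (5.5) and (5.7),
$$\Big|\int\pi vG\,d\mu\Big|\le\delta\int\big(\nu[v]+\langle v\rangle\big),\qquad\delta=o(1)+CM .$$

For $l\ge0$ let $v_l=(U-l)_+$, and let $V(l)$ be the volume of the $\varepsilon$-neighborhood of $\{U>l\}$. The $R\varepsilon$-neighborhood has volume at most $CV(l)$. Also $V(l)\ge c\varepsilon^m$ unless it vanishes.

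Since $Q$ is a rate matrix, $(\Lambda/\nu-Q)v_l\le G$ wherever $v_l>0$. Testing with $\pi v_l$ and using (5.6) gives, for large $\Lambda$,
$$\Lambda\nu^{-2}\int\langle v_l\rangle^2+\int[v_l]^2\le C\delta^2V(l).$$
The Sobolev inequality gives $\|Iv_l\|_2\le CV(l)^{1/m}\|Iv_l\|_{H^1}$. Together with (2.4), this yields
$$\int\langle v_l\rangle^2\le C\delta^2\,V(l)\,\min\big(\nu^2/\Lambda,\ V(l)^{2/m}\big). \tag{5.8}$$

Next, $\|q\|\le C\nu$, every total jump rate is at least $c\nu/\varepsilon^2$, and $|G|\le C(1+M)\nu/\varepsilon$. The pointwise inequality for $v_l$ therefore implies
$$v_l(x)\le C\langle v_l\rangle(z)+C_1\varepsilon(1+M)\qquad\text{for }|z-x|\le\varepsilon .$$
Hence $h^2V(l+h)\le C\int\langle v_l\rangle^2$ whenever $h\ge2C_1\varepsilon(1+M)$. By (5.8), $V$ is at least halved when the level is raised by
$$C\delta\min\big(\nu\Lambda^{-1/2},V(l)^{1/m}\big)+C\varepsilon(1+M).$$
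As $V(0)\le C\nu^m$, it vanishes after $C\log(\nu/\varepsilon)$ such steps. Summing the steps and using $U(x_0)=M\nu$, we get
$$M\le C\delta\,\Lambda^{-1/2}\log\Lambda+C\,\frac\varepsilon\nu\log\frac\nu\varepsilon\,(1+M).$$
The constants do not depend on $\Lambda$. For large $\Lambda$ this forces $M\to0$. ∎

*Proof of Theorem 1.2.* With $u$ from Lemma 5.3, the function $f_n=f+u$ satisfies $Qf_n=\mathcal L_\beta f+\Lambda u/\nu$. So (3.4) holds, and the dynamics are consistent.

For (1.2) we use Nash's argument; now $\nu$ is bounded below. Fix $x$ and let $v_t(y)=n\,e^{tQ}(x,y)/\pi(y)$. This function evolves by the adjoint $Q^*$ of $Q$ in $L^2(\pi\mu)$. The quantity $\mathcal N(t)=\int\pi v_t^2\,d\mu$ satisfies $\mathcal N(0)\le2n$ and, by (5.6),
$$\mathcal N'\le-c\int[v_t]^2+C\mathcal N .$$
Since $\|Iv_t\|_{L^1}\le C$, the Nash inequality for $Iv_t$ and (2.4) give
$$\mathcal N\le Cl^2\int[v_t]^2+Cl^{-m}\qquad(\varepsilon\le l\le1).$$
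Hence $\mathcal N'\le-c\,\mathcal N\min(\varepsilon^{-2},\mathcal N^{2/m})$ as long as $\mathcal N$ exceeds a constant. Because $\varepsilon^2\log n\to0$, we obtain $\mathcal N(T/2)\le C_T$.

By (5.5) and (5.6), the numerical range of $C-Q$ in $L^2(\pi\mu)$ lies in a fixed sector of half-angle less than a right angle. Thus $e^{TQ^*/2}$ and $Q^*e^{TQ^*/2}$ have bounded norms, and (5.6) gives $\int[v_T]^2\le C_T$. So the functions $Iv_T$ are bounded in $H^1(\mathcal M)$, uniformly in $x$.

Take starting vertices $x_n\to x$. The functions $Iv_T$ are precompact in $L^2$, and consistency identifies their only limit point as $P_T(x,\cdot)$. Finally, by (2.3) and (2.4),
$$\|v_T-P_T(x,\cdot)\|_{L^2(\mu)}\le C\|I(v_T-P_T(x,\cdot))\|_2+C_T\varepsilon\to0 .$$
Since $\mathcal M$ is compact and $P_T$ is continuous, (1.2) follows. ∎

## 6. Fokker-Planck dynamics in dimension one

We prove Theorem 1.5. By Proposition 3.1 we may assume $\gamma\ge1/3$, so that $\varepsilon^2\le1/N$. Put $B=\beta/\nu$ and $\tau=N^{-1/2}\log n$, and extend $\eta$ evenly to $\mathbb R$.

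It suffices to work on finitely many overlapping half circles. On each of them we measure arclength in units of $\varepsilon$ and extend the sample to a Poisson process of intensity $N$ on $\mathbb R$. The atoms of $\mu$ now have mass $1/N$. The weight is an even function of $y-x$, equal to $\eta(y-x)+O(\varepsilon^2)$.

If a cell $[i,i+1]$ contains an interval whose $\mu$-measure differs from its length by more than $\tau$, we replace its points by $\lceil N\rceil$ equally spaced, symmetrically placed points. With overwhelming probability nothing changes on the half circle. The cells remain i.i.d., and the law remains reflection invariant.

### 6.1. The effective potential

Let $G=\eta*\mu-1$ and $K=\eta*G$. These functions and their derivatives are $O(\tau)$. Define
$$\Xi(x,y)=|\bar\nabla G|\big(\bar\nabla K-B\,\bar\nabla G\big)+2\bar\nabla(G^2)-\big(K(x)+K(y)\big)\bar\nabla G,$$
$$Y_i=\frac B{4\sigma}\int_i^{i+1}\!\!\int_{\mathbb R}\eta(y-x)(y-x)\,\Xi(x,y)\,dy\,dx .$$
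The $Y_i$ are $O(\tau^2)$, and they are centered by reflection symmetry. Each depends only on the sample in $[i-3,i+4]$.

**Lemma 6.1.** *There are a function $V$ on $\mathbb R$ with $|V'|\le C\tau^2$ and a function $h$ on the vertices with $Qh=0$, such that*
$$h(y)-h(x)=\sigma^{-1}e^{-V(x)}\big(y-x+O(\tau)\big)\qquad\text{for }|x-y|\le2. \tag{6.1}$$
*With overwhelming probability, for all integers $|i|\le n$ and $1\le L\le n$,*
$$\Big|V(i+L)-V(i)-\sum_{j=i}^{i+L-1}Y_j\Big|\le\tau^3\sqrt L\,\log^2n. \tag{6.2}$$

*Proof.* **Step 1. Reversibility to first order.** Let $\pi_0=(Z/\hat\rho)\,e^{B(1-1/\hat\rho)}$ and $t=B(1/\hat\rho(x)-1/\hat\rho(y))$. Then $\pi_0(x)q(x,y)/\nu$ equals
$$w(x,y)\,e^{-t/2}\big(1+Z(x)\hat\rho(y)\,t_+\big)$$
times a symmetric factor $1+O(\tau)$. Up to $O(\tau^3)$, its antisymmetric part is
$$\frac{\eta(y-x)}2\Big[\big(Z(x)\hat\rho(y)-1\big)t_+-\big(Z(y)\hat\rho(x)-1\big)t_--\frac{t|t|}2\Big].$$
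Up to $O(\tau^2)$ we have $\hat\rho=1+G$, $Z=1+G-K$ and $t=B\bar\nabla G$. So the antisymmetric part is $\frac B4\eta(y-x)\,\Xi+O(\tau^3)$.

Split each cell into as many equal intervals as it has points, and map these intervals to the points in order. This defines $x\mapsto x^*$ with $|x^*-x|\le C\tau$. The measure $\mu$ is the image of $\varpi(x)dx$, where $\varpi=1+O(\tau)$ is constant on cells. Write
$$\varpi(x)\varpi(y)\,\pi_0(x^*)\,q(x^*,y^*)/\nu=\mathsf c+\mathsf j,$$
with $\mathsf c$ symmetric and $\mathsf j$ antisymmetric. Both have range at most $2$, and
$$\mathsf c=\eta(y-x)+O(\tau),\qquad \mathsf j=\tfrac B4\eta(y-x)\,\Xi(x,y)+O(\tau^3).$$
Let $L_{\mathsf c}h(x)=\int\mathsf c\,\bar\nabla h\,dy$, and define $L_{\mathsf j}$ likewise. A solution of $(L_{\mathsf c}+L_{\mathsf j})h=0$ is at each $x$ an average with weights that depend only on $x^*$. It therefore defines a function on the vertices with $Qh=0$.

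**Step 2. Inverting the flux.** Define
$$\mathcal F_{\mathsf c}h(z)=\int_{x<z<y}\mathsf c\,\bar\nabla h\,dx\,dy,$$
so that $(\mathcal F_{\mathsf c}h)'=L_{\mathsf c}h$. We measure $h$ modulo constants, and its flux $F$, in the norms
$$\sup_{|x-y|\le2}e^{-\alpha|x-z|}|\bar\nabla h(x,y)|,\qquad \sup_xe^{-\alpha|x-z|}\big(|F(x)|+|F'(x)|\big). \tag{6.3}$$

For the kernel $\eta$ we have $\mathcal F_\eta h=\zeta*h'$, where $\zeta(t)=\int_{|t|}^\infty(u-|t|)\eta(u)\,du$. Here $\zeta''=\eta-\delta_0$ and $\int\zeta=\sigma$. The Fourier transform of $\zeta-\zeta''$ is $(1+\lambda^{-2})(1-\hat\eta(\lambda))$. It is entire, has no real zeros, and equals $1+O(|\lambda|^{-2})$ in horizontal strips. Hence $\zeta-\zeta''$ has a convolution inverse $\mathfrak n$, equal to $\delta_0$ plus an exponentially decaying function.

It follows that $\mathcal F_\eta^{-1}F$ is a primitive of $\mathfrak n*F$ minus $\mathfrak n*F'$. This operator is bounded in the norms (6.3), uniformly in $z$ and $0\le\alpha\le\alpha_0$, for some $\alpha_0>0$. Also $\mathcal F_\eta^{-1}1=x/\sigma$. Since $\mathcal F_{\mathsf c}-\mathcal F_\eta$ has norm $O(\tau)$, the inverse $\mathcal R=\mathcal F_{\mathsf c}^{-1}=\mathcal F_\eta^{-1}+O(\tau)$ exists in all these norms.

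**Step 3. The fixed point.** The function $h=\mathcal Re^{-V}$ solves our equation exactly when
$$V'(z)=L_{\mathsf j}\mathcal R\big[e^{V(z)-V}\big](z). \tag{6.4}$$
Consider the set $\|V'\|_\infty\le\alpha_0/4$ and use (6.3) with $\alpha=\alpha_0$. The right side of (6.4) is $O(\tau^2)$. It is $O(\tau^2)$-Lipschitz in $V'$, both in the supremum norm and in the supremum norms with weights $e^{-\alpha_0|x-z_0|/4}$. So (6.4) has a unique solution $V'$ in this set, and $|V'|\le C\tau^2$. Then $e^{V(z)-V}=1+O(\tau^2)$ in the norm (6.3). This gives (6.1) and
$$V'(z)=\sigma^{-1}\int\mathsf j(z,y)(y-z)\,dy+O(\tau^3).$$
Thus $\tilde Y_i=V(i+1)-V(i)-Y_i$ is $O(\tau^3)$. It is centered, by uniqueness and reflection symmetry.

Suppose two samples, with kernels $\mathsf c_1$ and $\mathsf c_2$, agree within distance $\log^2n$ of $i$. Write $\mathcal R_1-\mathcal R_2=\mathcal R_1(\mathcal F_{\mathsf c_2}-\mathcal F_{\mathsf c_1})\mathcal R_2$. Bound $\mathcal R_2$ with $\alpha=\alpha_0/2$ and $\mathcal R_1$ with $\alpha=\alpha_0$. This shows that the two maps (6.4) differ by $O(e^{-c\log^2n})$ within distance $\frac12\log^2n$ of $i$. By the weighted contraction property, the two values of $\tilde Y_i$ differ by $O(e^{-c\log^2n})$ as well.

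We may thus replace $\tilde Y_i$ by its conditional expectation given the cells within $\log^2n$ of $i$. These variables split into $O(\log^2n)$ independent families. Hoeffding's inequality and a union bound give (6.2). ∎

### 6.2. The threshold

**Lemma 6.2.** *The limit $\varsigma^2=\lim_nN^2\sum_i\mathrm{Cov}(Y_0,Y_i)$ exists and is positive.*

*Proof.* The field $\sqrt NG$ converges locally in law, with all moments, to $\eta*\mathsf W$, where $\mathsf W$ is white noise. The $Y_i$ are continuous and positively homogeneous of degree two in $G$. So the limit exists, and it is the asymptotic variance of the sums of the variables $Y_i[\mathsf W]$ built from $G=\eta*\mathsf W$.

Suppose $\varsigma=0$. Take blocks of any fixed integer length, separated by gaps of length $10$, and condition on the noise in the gaps. The blocks then contribute independently to $\sum Y_i[\mathsf W]$. So the conditional variance of each contribution must vanish. In other words, resampling $\mathsf W$ in a block almost surely leaves the sum unchanged. The $Y_i$ are continuous functions of the Brownian path, and Wiener measure has full support. Comparing $\mathsf W=\phi$ with $\mathsf W=0$, we get
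$$\sum_iY_i[\phi]=0\qquad\text{for all }\phi\in C_c^\infty(\mathbb R).$$

For such $\phi$ and fixed $y-x$, the last two terms of $\Xi$ have integral zero in $x$, because $\eta$ is even. Now replace $\phi$ by $\phi(\cdot/l)$ and let $l\to\infty$. With $u=y-x$,
$$\bar\nabla G=u\,l^{-1}\phi'(x/l)+O(l^{-2}),\qquad\bar\nabla(K-G)=\sigma u\,l^{-3}\phi'''(x/l)+O(l^{-4}).$$
The leading term gives $\int|\phi'|\phi'=0$ if $B\ne1$, and $\int|\phi'|\phi'''=0$ if $B=1$. Take $\phi'(x)=\chi(x)-2\chi(2x-4)$, where $\chi\ge0$ is a nonzero smooth bump supported in $[0,1]$. The two integrals equal $-\int\chi^2$ and $7\int\chi'^2$, a contradiction. ∎

*Proof of Theorem 1.5.* (a) By (6.2) and Hoeffding's inequality for the $Y_i$, it is overwhelming that $V$ oscillates by at most $\tau^2\varepsilon^{-1/2}\log^2n$ on the half circle. This tends to zero when $\gamma<2/3$. Normalize $V$ to vanish at one point. By (6.1), $\sigma\varepsilon h$ is then arclength up to a constant and $o(1)$, and we choose the constant to be zero.

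For smooth $f$ supported inside the half circle, put $f_n=f(\sigma\varepsilon h)$. Since $Qh=0$, Taylor's formula and (6.1) give
$$Qf_n(x)=\tfrac12f''\sum_yQ(x,y)\big(\sigma\varepsilon\bar\nabla h\big)^2+O(\varepsilon)=\nu f''+o(1).$$
A partition of unity yields (3.4) for every smooth $f$.

(b) Let $L=\lceil N^2n^{2\delta}\rceil$, so that $L\varepsilon\sim n^{-2\delta}$. The variables $NY_i$ have a fixed range of dependence and bounded fourth moments. By Lemma 6.2 and the central limit theorem, a sum of $L$ consecutive $Y_i$ is below $-\varsigma n^\delta$ with probability at least $1/10$. Non-adjacent blocks are independent, and the error in (6.2) is $o(n^\delta)$. So the following is overwhelming: to the right of every point, within distance $CLn^\delta$, there is an interval $[x_1,x_2]$ with
$$V(x_2)\le V(x_1)-\varsigma n^\delta/2 .$$

By (6.1), $h$ oscillates by at most $Ce^{-V(x_1)}$ on $[x_1-2,x_1+2]$. Summing (6.1) over steps of length close to one shows that its values on $[x_2,x_2+2]$ are larger by at least $ce^{-V(x_2)}$. Since $Qh=0$, optional stopping applies. A chain started in $[x_1,x_1+2]$ passes $x_2$ before returning to the left of $x_1$ with probability at most $Ce^{-\varsigma n^\delta/2}$.

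Each attempt requires a jump, and the expected number of jumps up to time $t$ is at most $Ct\varepsilon^{-2}$. The probability of crossing by time $t$ is therefore at most $C(1+t\varepsilon^{-2})e^{-\varsigma n^\delta/2}$. By reflection there is a similar barrier on the left. In the original units both barriers lie within distance $CLn^\delta\varepsilon\le Cn^{-\delta}$ of the starting vertex. Taking $t=\exp(\varsigma n^\delta/4)$ completes the proof. ∎
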